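# MIXING SEPARABLE BREGMAN DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive Bregman projections can fail to solve a consistent convex feasibility problem when the sets carry different Bregman distances. For smooth separable distances, we determine the classes of constraints on which such mixing is safe. A class is assumed to contain the real line and to be closed under translations, signed permutations of coordinates, and Cartesian products. Fix any two kernels whose second derivatives are not proportional on their common domain. Consistent problems with two sets are then free of cycles if and only if the class consists of octagonal polyhedra or consists of bisubmodular polyhedra. With three or more sets, only the octagonal case remains. In these cases, every orbit that stays in a compact subset of the common open domain has finite length and converges to a solution. For octagonal sets, compactness is automatic when the functions share their open domain and satisfy an entropy-type boundary condition.

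**Key words.** bisubmodular polyhedron, Bregman projection, convex feasibility problem, cycle, dichotomy theorem, multiprojection algorithm, octagonal polyhedron, variable metric

**AMS subject classifications.** 90C25, 65K05, 52B40

## 1. Setting, problem statement, and motivation

Let $X=\mathbb R^J$. By a *kernel* we mean

$$\begin{aligned}&\text{a Legendre function }\varphi\colon\mathbb R\to\left]-\infty,+\infty\right]\text{ such that }\operatorname{dom}\varphi^*\text{ is open}\\&\text{and }\varphi''\text{ is continuous and strictly positive on }\operatorname{int}\operatorname{dom}\varphi.\end{aligned}\tag{1.1}$$

A function $f\colon x\mapsto\sum_j\varphi_j(x_j)$ built from kernels is called *separable*. All five functions in [3, Example 2.1] are of this kind, among them the energy, the negative entropy, and the Fermi–Dirac and Burg entropies. A *problem* consists of closed convex sets $C_1,\dots,C_m\subset X$ and separable functions $f_1,\dots,f_m$ such that

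$$C\cap U\neq\varnothing,\quad\text{where}\quad C=\bigcap_iC_i\quad\text{and}\quad U=\bigcap_i\operatorname{int}\operatorname{dom}f_i.\tag{1.2}$$

Let $P_i$ be the backward Bregman projection onto $C_i$ with respect to $f_i$, or the forward one if $f_i$ allows it (Fact 2.1). An *orbit* is a sequence in $U$ with

$$y_{n+1}=P_{\mathrm i(n+1)}y_n\qquad(n\in\mathbb N),\tag{1.3}$$

where the control $\mathrm i$ selects each index infinitely often. The orbit is *confined* if it lies in a compact subset of $U$. A *cycle* is a nonconstant orbit of period $m$ under the cyclic control.

When $f_1=\dots=f_m$, every orbit converges to a point of $C$. This follows from the theorem of Bauschke and Combettes on Bregman retractions [3, Theorem 4.1], which unifies results of [2], [4], and [6]. In [3, Remark 4.3] they ask whether the distances may differ, and they exhibit a triangle and a line on which the entropy and the energy produce a cycle. Censor and Elfving [9] had raised the same question, motivated by signal and image recovery.

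The known remedies modify the algorithm or restrict the mismatch. The methods in [8] and [9] are simultaneous. Byrne [7] relaxes the steps by means of a dominating Bregman distance, a device also used in [11]. Variable metric results such as [10] and [16] impose a summability condition on the change of the distances.

We leave (1.3) as it is and ask which *constraints* tolerate different distances. The answer involves the set of *roots*

$$\Phi=\{\pm e_j\}\cup\{\pm e_j\pm e_l: j\ne l\},$$

where $(e_j)$ is the standard basis. A nonempty polyhedron is

- *octagonal* if it is defined by inequalities $\langle a,x\rangle\le\beta$ with $a\in\Phi$;
- *bisubmodular* if the direction space of each of its nonempty faces is spanned by roots.

The first family [14] includes bounds, order constraints, and difference constraints. The second includes the probability simplex, polymatroids, and base polytopes. For polytopes, our definition is the edge description of the usual notion; see [1] and [5]. These families are signed counterparts of the L-convex and M-convex polyhedra of discrete convex analysis [15].

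Our main result, Theorem 4.1, says that there is nothing else. Consider a class of constraints that contains $\mathbb R$ and is closed under translations, signed permutations, and products. If the class is octagonal, or if it is bisubmodular and $m=2$, then all confined orbits converge to solutions. In every other case cycles occur, and they occur for *any* prescribed pair of kernels whose second derivatives have a nonconstant ratio. Thus the dividing line does not depend on the distances being mixed, nor on how close they are.

The ordered geometric weights in Section 3.1 are adapted from the consensus analysis of Hendrickx and Tsitsiklis [13]. The closest predecessor of Section 3.2 is the uniform linear rate of Nishihara, Jegelka, and Jordan [17], which concerns base polytopes and a single Euclidean metric. The classification is modeled on the Boolean dichotomy of Schaefer [20]. The special role of two sets parallels that of delta-matroids in Feder's work [12] on variables that occur twice.

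Section 2 collects the properties of the two families. Section 3 contains the convergence estimates and the construction behind the cycles. The classification is proved in Section 4 and applied in Section 5.

## 2. Preliminary results

We write $N_D(y)$ for the normal cone of a convex set $D$ at $y$, and $w\circ u$ for the coordinatewise product.

**Fact 2.1** ([3, Facts 2.3 and 2.6]). *Let $f$ be separable, let $D$ be a closed convex set meeting $\operatorname{int}\operatorname{dom}f$, and let $x\in\operatorname{int}\operatorname{dom}f$. The backward Bregman projection of $x$ is the unique $y\in D\cap\operatorname{int}\operatorname{dom}f$ with*

$$\nabla f(x)-\nabla f(y)\in N_D(y).\tag{2.1}$$

*If $f$ allows forward Bregman projections in the sense of [3, Definition 2.4], the forward projection is the unique $y\in D\cap\operatorname{int}\operatorname{dom}f$ with*

$$\nabla^2f(y)(x-y)\in N_D(y).\tag{2.2}$$

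*Both projections are continuous on $\operatorname{int}\operatorname{dom}f$.*

**Definition 2.2.** Let $\kappa\ge1$. A pair $(x,y)$ is a *$\kappa$-step onto $D$* if $y\in D$ and $w\circ(x-y)\in N_D(y)$ for some $w\in[1,\kappa]^J$.

Let $Q\subset U$ be a compact box. By Fact 2.1 and the mean value theorem, there is a $\kappa$ such that

$$(x,P_ix)\text{ is a }\kappa\text{-step onto }C_i\text{ whenever }x\in Q\text{ and }P_ix\in Q.\tag{2.3}$$

For $\tau\ge0$, let $s_\tau(u)$ have entries $\operatorname{sign}u_j$ where $|u_j|>\tau$, and $0$ elsewhere. This map applies one odd nondecreasing function to every coordinate. Consequently,

$$a\in\Phi\ \text{ and }\ \langle a,u\rangle\ge0\quad\Longrightarrow\quad\langle a,s_\tau(u)\rangle\ge0.\tag{2.4}$$

**Lemma 2.3** (octagonal polyhedra). *Let $D$ be octagonal, $c,y\in D$, $v\in N_D(y)$, and $u=y-c$. There are an enumeration $j_1,\dots,j_J$ of the coordinates and signs $\varepsilon_h\in\{\pm1\}$ such that*

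(i) *$\varepsilon_hu_{j_h}=|u_{j_h}|$, and these numbers are nonincreasing in $h$;*

(ii) *the numbers $\nu_h=\varepsilon_hv_{j_h}$ have nonnegative partial sums.*

*Proof.* The vector $v$ is a nonnegative combination of roots $a$ whose inequalities are active at $y$. Each of them satisfies $\langle a,u\rangle\ge0$. Hence (2.4) gives $\langle v,s_\tau(u)\rangle\ge0$ for all $\tau\ge0$.

Where $u_j=0$, choose the sign that makes the corresponding $\nu$ nonnegative. Order the coordinates by decreasing $|u_j|$, and break ties by decreasing $\nu$. The partial sums are then nonnegative at the end of each block of ties. Within a block they form a concave sequence, so they are nonnegative there too. ∎

**Lemma 2.4.** *Put $\theta=1/(2\kappa)$ and $\gamma=\theta^{J+1}/2$. If $r\le J$ and $\nu_1,\dots,\nu_r$ have nonnegative partial sums, then*

$$\sum_{h\le r}\theta^h\big(\nu_h^+/\kappa-\nu_h^-\big)\ge\gamma\sum_{h\le r}|\nu_h|.$$

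*Proof.* Extend the sequence by zeros. For every $l\ge1$ we have $\sum_{h\le l}\nu_h^-\le\sum_{h\le l-1}\nu_h^+$. To see this, use the $l$th partial sum if $\nu_l\le0$, and the preceding one otherwise. Multiplying by $(1-\theta)\theta^l$ and summing over $l$ yields $\sum\theta^h\nu_h^-\le\theta\sum\theta^h\nu_h^+$. Since $1/\kappa=2\theta$, the left side of the assertion is at least $\theta^{J+1}\sum\nu_h^+$. Finally, $\sum\nu_h^+\ge\frac12\sum|\nu_h|$. ∎

**Lemma 2.5** (bisubmodular polyhedra). *For a nonempty polyhedron $D$, the following are equivalent:*

(i) *$D$ is bisubmodular.*

(ii) *$s_0(v)\in\operatorname{span}N_D(y)$ whenever $y\in D$ and $v\in N_D(y)$.*

(iii) *$s_\tau(v)\in N_D(y)$ whenever $y\in D$, $v\in N_D(y)$, and $\tau\ge0$.*

*Proof.* Fix $y\in D$ and put $N=N_D(y)$. Let $L$ be the direction space of the smallest face containing $y$. Then $\operatorname{span}N=L^\perp$.

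(i)⇒(ii): By (2.4), a root orthogonal to $v$ is orthogonal to $s_0(v)$.

(ii)⇒(iii): Let $0\ne v\in N$, let $s=s_0(v)$, and let $\tau_1$ be the least nonzero $|v_j|$. The set
$$T=\{t>-\tau_1:v+ts\in N\}$$
is nonempty and closed in $\left]-\tau_1,\infty\right[$.

It is also open. If $t\in T$, then $v+ts$ lies in the relative interior of a face of $N$, and this face is a normal cone of $D$. By (ii), its span contains $s_0(v+ts)=s$.

Thus $T=\left]-\tau_1,\infty\right[$, and so $s\in N$ and $v-\tau_1s\in N$. Now $s_\tau(v)$ equals $s$ for $\tau<\tau_1$, and equals $s_{\tau-\tau_1}(v-\tau_1s)$ otherwise. Induction on the size of the support gives (iii).

(iii)⇒(i): Let $L_0$ be the span of the roots in $L$. Since $N$ has nonempty interior in $L^\perp$, some $v\in N$ is orthogonal to no root outside $L$. Any $p\in L_0^\perp$ is then orthogonal to every root that is orthogonal to $v$. Hence $p_j=0$ when $v_j=0$, and $p_j\operatorname{sign}v_j=p_l\operatorname{sign}v_l$ when $|v_j|=|v_l|$. It follows that $p$ is a linear combination of the vectors $s_\tau(v)$, so $p\in L^\perp$. Therefore $L=L_0$. ∎

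## 3. Convergence and its obstructions

### 3.1. Octagonal sets

With $\theta$ and $\gamma$ as in Lemma 2.4, define the norm

$$V(u)=\sum_{h=1}^J\theta^h|u|_{(h)},$$

where $|u|_{(1)}\ge\dots\ge|u|_{(J)}$ are the ordered moduli of the entries. Equivalently, $V(u)$ is the maximum of $\sum_h\theta^h\varepsilon_hu_{j_h}$ over all enumerations and signs. This norm takes the place of a common Bregman distance.

**Proposition 3.1.** *If $(x,y)$ is a $\kappa$-step onto an octagonal set $D$, then*

$$V(y-c)+\gamma\|x-y\|_1\le V(x-c)\qquad(c\in D).\tag{3.1}$$

*Hence any sequence of $\kappa$-steps onto octagonal sets containing $c$ satisfies*
$$\sum_n\|y_{n+1}-y_n\|_1\le2(2\kappa)^J\|y_0-c\|_1.$$

*Proof.* Apply Lemma 2.3 to $v=w\circ(x-y)$. By Lemma 2.4,

$$V(x-c)\ge\sum_h\theta^h\varepsilon_h(x-c)_{j_h}=V(y-c)+\sum_h\theta^h\frac{\nu_h}{w_{j_h}}\ge V(y-c)+\gamma\|v\|_1.$$

Since $\|v\|_1\ge\|x-y\|_1$, this proves (3.1). For the last assertion, sum (3.1) and use $V\le\theta\|\cdot\|_1$. ∎

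For entropies, no single $\kappa$ works on all of $U$. The next theorem keeps the orbit away from the boundary. It uses the condition

$$\liminf_{\xi\to\alpha}|\xi-\alpha|\,\varphi''(\xi)>0\quad\text{at each finite endpoint }\alpha\text{ of }\operatorname{dom}\varphi,\tag{3.2}$$

which holds for all five kernels in [3, Example 2.1].

**Theorem 3.2** (global convergence). *Assume (1.2). Suppose that every $C_i$ is octagonal, that $\operatorname{int}\operatorname{dom}f_i=U$ for every $i$, and that all kernels satisfy (3.2). Then every orbit is confined, has finite length, and converges to a point of $C\cap U$.*

*Proof.* After a translation, $0\in C\cap U$. Denote the $j$th kernel of $f_i$ by $\varphi_{ij}$.

*Step 1: The orbit is bounded.* Each individual step is a $\kappa$-step for all large $\kappa$. Divide (3.1) by $\theta$ and let $\kappa\to\infty$. This gives $\|y_{n+1}\|_\infty\le\|y_n\|_\infty$.

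*Step 2: A moving threshold.* For a coordinate $j$ and a sign $\varepsilon$, put $\omega(j,\varepsilon)=\sup_{x\in U}\varepsilon x_j>0$. Call $(j,\varepsilon)$ *critical* if $\sup_n\varepsilon y_{n,j}=\omega(j,\varepsilon)$. By Step 1, this value is then finite.

Suppose that the orbit is not confined, so that critical pairs exist. Let $\omega$ be the largest of their values $\omega(j,\varepsilon)$. Choose $\ell_0\in\left]0,\omega\right[$ above all the smaller such values and above $\varepsilon y_{0,j}$ for all critical pairs. Set

$$\ell_n=\max\big(\{\ell_0\}\cup\{\varepsilon y_{k,j}:k\le n,\ (j,\varepsilon)\text{ critical}\}\big).$$

Then $\ell_n<\omega$ and $\ell_n\uparrow\omega$.

Multiplying all $f_i$ by a positive constant does not change the projections. By compactness and (3.2), we may therefore assume that there are $\kappa\ge1$ and $\eta>0$ such that, for all $i$,

$$\begin{aligned}&1\le\varphi_{ij}''(\varepsilon t)\le\kappa&&\text{if }(j,\varepsilon)\text{ is not critical and }\ell_0\le t\le\sup_n\varepsilon y_{n,j},\\&\varphi_{ij}''(\varepsilon t)\ge\eta/(\omega-t)&&\text{if }\omega(j,\varepsilon)=\omega\text{ and }\ell_0\le t<\omega.\end{aligned}\tag{3.3}$$

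Use this $\kappa$ to define $V$, and put $\Psi(x,\ell)=V\big(((|x_j|-\ell)^+)_j\big)$. This function is nonincreasing in $\ell$.

*Step 3: Descent above the threshold.* Fix $n$ and write $x=y_n$, $y=y_{n+1}$, and $\ell=\ell_{n+1}$. Apply Lemma 2.3 with $c=0$ to the normal vector in (2.1) or (2.2). Let $r$ be the number of coordinates with $|y_j|\ge\ell$. For $h\le r$, put

$$a_h=\varepsilon_hx_{j_h},\qquad b_h=\varepsilon_hy_{j_h},\qquad\delta_h=\max\{a_h,\ell\}-b_h.$$

Then $\Psi(x,\ell)-\Psi(y,\ell)\ge\sum_{h\le r}\theta^h\delta_h$. If $\varphi$ is the kernel used in coordinate $j_h$, then

$$\nu_h=\int_{b_h}^{a_h}\varphi''(\varepsilon_ht)\,dt\qquad\text{or}\qquad\nu_h=\varphi''(\varepsilon_hb_h)(a_h-b_h),\tag{3.4}$$

according to the direction of the projection.

We claim that $\delta_h\ge\nu_h^+/\kappa-\nu_h^-$. There are three cases.

- If $(j_h,\varepsilon_h)$ is critical, then $a_h\le\ell=b_h$, so $\delta_h=0$ and $\nu_h\le0$.
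- If it is not critical and $a_h\ge b_h$, then (3.3) gives $0\le\nu_h\le\kappa\delta_h$.
- If it is not critical and $a_h<b_h$, then (3.3) gives $\nu_h\le\delta_h\le0$.

Lemma 2.4 now yields

$$\Psi(y_n,\ell_n)-\Psi(y_{n+1},\ell_{n+1})\ge\gamma\sum_{h\le r}|\nu_h|.\tag{3.5}$$

*Step 4: The orbit is confined.* If $\ell_{n+1}>\ell_n$, then some $h\le r$ satisfies $\omega(j_h,\varepsilon_h)=\omega$, $a_h\le\ell_n$, and $b_h=\ell_{n+1}$. In both cases of (3.4), the second line of (3.3) gives
$$|\nu_h|\ge\eta\ln\frac{\omega-\ell_n}{\omega-\ell_{n+1}}.$$
Summing (3.5), we obtain
$$\gamma\eta\ln\frac{\omega-\ell_0}{\omega-\ell_n}\le\Psi(y_0,\ell_0)\qquad(n\in\mathbb N).$$
This contradicts $\ell_n\uparrow\omega$.

*Last step.* By (2.3) and Proposition 3.1, the orbit has finite length. Its limit lies in $U$. It also lies in every $C_i$, because $C_i$ is closed and is visited infinitely often. ∎

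### 3.2. Two bisubmodular sets

Here the quantity that decreases is the length of the step. The sets may be disjoint.

**Theorem 3.3.** *Let $C_1,C_2$ be bisubmodular, and let $\Delta$ be their $\ell^1$ distance. Let $y_0\in C_2$, and let $(y_{n-1},y_n)$ be a $\kappa$-step onto $C_1$ for odd $n$ and onto $C_2$ for even $n$. Put $g_n=\|y_n-y_{n-1}\|_1-\Delta$ and $K=J\kappa(\kappa+1)$. Then*

$$0\le g_{n+1}\le g_n\qquad\text{and}\qquad g_{n+J}\le(1-K^{-J})\,g_n\qquad(n\ge1).$$

*If $c\in C_1\cap C_2$, then $(y_n)$ converges linearly to a point of $C_1\cap C_2$, and its $\ell^1$ length is at most $JK^J\|y_0-c\|_1$.*

*Proof.* Put $d_n=(-1)^n(y_n-y_{n-1})\in C_2-C_1$. Put $v_n=w_n\circ d_n$, where $w_n$ is the weight of step $n$. Call the vectors $s_\tau(v_n)$, $\tau\ge0$, the *levels* of step $n$.

Let $s$ be such a level. By Lemma 2.5, $y_n$ maximizes $\langle s,\cdot\rangle$ over $C_1$ if $n$ is odd, and minimizes it over $C_2$ if $n$ is even. Hence

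$$\langle s,d_{n+1}\rangle\le\langle s,d_n\rangle\quad\text{if }s\text{ is a level of step }n+1,\tag{3.6}$$

$$\langle s,d_{n+1}\rangle=\min_{d\in C_2-C_1}\langle s,d\rangle\le\Delta\quad\text{if }s\text{ is a level of steps }n\text{ and }n+1.\tag{3.7}$$

Taking $s=s_0(d_{n+1})$ in (3.6) shows that $\lambda_n:=g_n-g_{n+1}\ge0$.

For $0\le r\le J$, let $t_n(r)$ be the smaller of $g_n$ and

$$\min\big\{\|d_n\|_1-\langle s,d_n\rangle:s\in\{0,\pm1\}^J,\ |\operatorname{supp}s|\le r\big\}.$$

Thus $t_n(0)=g_n$ and $t_n(J)=0$. We claim that

$$t_n(r-1)\le K\big(t_{n+1}(r)+\lambda_n\big)\qquad(1\le r\le J).\tag{3.8}$$

Write $t=t_{n+1}(r)$. The claim is clear if $t=g_{n+1}$. Otherwise, $t$ is the sum of the $J-r$ smallest moduli of the entries of $d_{n+1}$. The level $s=s_{\kappa t}(v_{n+1})$ then has at most $r$ nonzero entries, and $|d_{n+1,j}|\le\kappa t$ off its support. Together with (3.6), this gives

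$$\|d_n\|_1-\langle s,d_n\rangle\le\delta:=\|d_n\|_1-\langle s,d_{n+1}\rangle\le\lambda_n+J\kappa t.\tag{3.9}$$

If $s$ is also a level of step $n$, then $g_n\le\delta$ by (3.7), and (3.8) follows.

Suppose it is not. By (3.9), $|v_{n,j}|\le\kappa\delta$ off the support of $s$. Since $s\ne s_{\kappa\delta}(v_n)$, some $j\in\operatorname{supp}s$ has $s_jv_{n,j}\le\kappa\delta$, and hence $s_jd_{n,j}\le\kappa\delta$. Replacing this entry of $s$ by zero gives $t_n(r-1)\le(1+\kappa)\delta$. This proves (3.8).

Applying (3.8) $J$ times, we get
$$g_n\le\sum_{r=1}^JK^r\lambda_{n+r-1}\le K^J(g_n-g_{n+J}).$$

Finally, let $c\in C_1\cap C_2$. Then $\Delta=0$ and $\sum_ng_n\le JK^Jg_1$. Moreover, $g_1\le\langle s_0(d_1),y_0-c\rangle\le\|y_0-c\|_1$. ∎

**Corollary 3.4.** *Assume (1.2). Suppose that all $C_i$ are octagonal, or that $m=2$ and both sets are bisubmodular.*

(i) *Every confined orbit has finite length and converges to a point of $C\cap U$.*

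(ii) *Every $c\in C\cap U$ has a neighborhood from which (1.3) generates a confined orbit, whatever the control.*

(iii) *If all kernels have domain $\mathbb R$ and second derivatives bounded above and away from zero, then every orbit is confined.*

*Proof.* Fix $c\in C\cap U$. When $m=2$, we may assume that the control alternates, because projections are idempotent. By Proposition 3.1 and Theorem 3.3, an orbit made of $\kappa$-steps has $\ell^1$ length at most $L\|y_0-c\|_1$, where $L$ depends only on $J$ and $\kappa$. In the bisubmodular case, apply Theorem 3.3 from $y_1$ on. The first step has length at most $\|y_0-c\|_1$, as in the last line of its proof.

Together with (2.3), this proves (i). It also proves (iii), where one $\kappa$ works on all of $X$.

For (ii), take a compact box $Q\subset U$ with $c$ in its interior, and take $\kappa$ from (2.3). By continuity, $Q$ contains an $\ell^1$ ball $B$ of some radius $\rho$ about $c$, together with all $P_i(B)$. Let $\|y_0-c\|_1\le\rho/(1+L)$. If $y_0,\dots,y_n\in B$, then the first $n+1$ steps are $\kappa$-steps. They can be continued by orthogonal projections, so the length bound applies and gives $y_{n+1}\in B$. ∎

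### 3.3. Networks of normal vectors

**Definition 3.5.** A *class of constraints* is a family $\Gamma$ of nonempty closed convex subsets of the spaces $\mathbb R^J$, $J\ge1$, that contains $\mathbb R$ and is closed under translations, signed permutations of coordinates, and Cartesian products.

The octagonal polyhedra form a class, and so do the bisubmodular ones. To produce a cycle, we shall assemble normal vectors that almost cancel, although no nonzero normal vectors at the same points cancel exactly. The mismatch of the distances will absorb the defect. The absence of exact cancellation will make the sets intersect.

A *cell* is a triple $(D,z,a)$ with $D\in\Gamma$, $z\in D$, and $0\ne a\in N_D(z)$. Its *ports* are the coordinates $j\in\operatorname{supp}a$, and $|a_j|$ is the *nominal price* at port $j$. A family of real numbers $(p_j)$ indexed by the ports is an *admissible price* if the vector with entries $p_j\operatorname{sign}a_j$ at the ports, and $0$ elsewhere, belongs to $N_D(z)$. The cell is *rigid* if each admissible price is a real multiple of the nominal one. We may multiply $a$ by any positive number.

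**Lemma 3.6.** *Every $D\in\Gamma$ is the intersection of the half-spaces $\{x:\langle a,x-z\rangle\le0\}$ taken over its rigid cells.*

*Proof.* Choose a set $B$ of coordinates such that the coordinate projection $\pi$ maps $\operatorname{aff}D$ bijectively onto $\mathbb R^B$. Then $\operatorname{aff}D$ is defined by one equation for each $j\notin B$, with a normal $a^j$ that is supported in $B\cup\{j\}$ and has $a^j_j=1$. At a relative interior point $z$, the normal cone is the span of the $a^j$. Hence the cells $(D,z,\pm a^j)$ are rigid, and they cut out $\operatorname{aff}D$.

The set $\pi D$ is closed and convex and has nonempty interior. Such a set is the intersection of its supporting half-spaces at the points where its normal cone is a ray [19, Theorem 18.8]. The vectors in $N_D(z)$ supported in $B$ are exactly those of $N_{\pi D}(\pi z)$, extended by zero. So these half-spaces also come from rigid cells. ∎

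**Definition 3.7.** A *network* is a nonempty finite list of cells, each with a color in $\{1,\dots,m\}$, together with a partition of all their ports into *links*. Each link contains a port of color $m$, at least one other port, and no two ports of the same color.

The *ratio* of a link is its nominal price of color $m$ divided by the sum of its other nominal prices. A choice of admissible prices for all cells is *balanced* if, on every link, the price of color $m$ equals the sum of the other prices. The network is *overdetermined* if zero is the only balanced choice.

**Proposition 3.8.** *Let $m\ge2$. Suppose that some member of $\Gamma$ is not octagonal. If $m=2$, suppose also that some member is not bisubmodular. Then, for every $\rho>1$, there is an overdetermined network whose ratios all lie in $[1/\rho,\rho]$.*

*Proof.* By Lemma 3.6, there is a rigid cell $Z$ whose normal is not a multiple of a root. Number its ports $1,\dots,k$, and note that $k\ge2$. We first build an overdetermined network in which every link with more than two ports has ratio $1$.

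*Case 1: Some rigid cell has two different nominal prices $\alpha$ and $\beta$.* Take two copies of it, of colors $1$ and $m$. Link those two ports crosswise, and link every other port to its counterpart. A balanced choice is given by two multipliers with $\lambda\alpha=\mu\beta$ and $\lambda\beta=\mu\alpha$. Hence $\lambda=\mu=0$.

In the remaining cases, every rigid cell has constant nominal price. Then $k\ge3$. Moreover, only finitely many normal directions occur in Lemma 3.6 for each $D$, so all members of $\Gamma$ are polyhedra.

*Case 2: $m=2$.* By Lemma 2.5, there is a cell $Y=(D,z,a)$ with $s_0(a)\notin\operatorname{span}N_D(z)$. Its only constant admissible price is zero. Let $q$ be its number of ports.

Arrange $2q$ copies of $Z$ in a ring with alternating colors, and link port $1$ of each to port $2$ of the next. In each color, $q(k-2)$ ports remain. Link them to the ports of $k-2$ copies of $Y$ of the opposite color. In a balanced choice, all prices in the ring are equal. The copies of $Y$ force this common value to be zero.

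*Case 3: $m\ge3$.* The links are the entries $(p,q)$ of a $k\times k$ array. Place a copy of $Z$ of color $m$ on each column, and a copy of color $1$ on each of the rows $1,\dots,k-1$. Place two copies of color $2$ on the disjoint sets

$$B=\{(k,1)\}\cup\{(1,q):q\ge2\},\qquad B'=\{(2,1)\}\cup\{(k,q):q\ge2\}.$$

Give the columns nominal price $2$ and all other cells nominal price $1$. The links with three ports then have ratio $1$.

In a balanced choice, let $c_q$, $r_p$, $b$, and $b'$ be the prices of the columns, the rows, $B$, and $B'$. The links $(1,1)$ and $(k,1)$ give $r_1=b=c_1$, so the links $(1,q)$ give $c_q=2c_1$ for $q\ge2$. The links $(2,2)$ and $(k,2)$ give $r_2=b'=c_2$, so the link $(2,1)$ gives $c_1=2c_2$. Thus all $c_q$ vanish, and so do all other prices.

*Spreading the defect.* Consider a link with two ports: $A$, of nominal price $\alpha$, and $A'$, of color $m$ and nominal price $\beta$. Replace it by a chain $Z_1,\dots,Z_{2l}$ of copies of $Z$. The odd copies have color $m$ and the even ones have color $1$. The new links join

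- $A$ to port $1$ of $Z_1$, and port $1$ of $Z_{2l}$ to $A'$;
- port $j$ of $Z_{2h-1}$ to port $j$ of $Z_{2h}$, for $j\ge2$ and $1\le h\le l$;
- port $1$ of $Z_{2h}$ to port $1$ of $Z_{2h+1}$, for $1\le h<l$.

By rigidity, a balanced choice gives all cells of the chain the same prices. It therefore gives $A$ and $A'$ the same price, and the network remains overdetermined.

Scale $Z_h$ so that its nominal price at port $1$ is $\alpha(\beta/\alpha)^{h/(2l+1)}$. Every new link has ratio $(\beta/\alpha)^{\pm1/(2l+1)}$. Doing this for each original link with two ports, with $l$ large, completes the proof. ∎

## 4. Main result

A *rule* consists of a kernel $\varphi$ and a direction. The direction is backward, or forward if $\varphi$ allows forward Bregman projections. In every dimension, the rule prescribes the projections in that direction for $x\mapsto\sum_j\varphi(x_j)$.

Two rules with kernels $\varphi$ and $\psi$ are *mismatched* if $\psi''/\varphi''$ takes at least two values on $\operatorname{int}\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}\psi$. Any two different kernels from [3, Example 2.1] give mismatched rules.

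**Theorem 4.1** (dichotomy). *Let $\Gamma$ be a class of constraints, let $m\ge2$, and fix two mismatched rules. Consider all problems (1.2), in all dimensions, with $C_1,\dots,C_m\in\Gamma$. The following are equivalent:*

(i) *There is no cycle when $P_1,\dots,P_{m-1}$ follow the first rule and $P_m$ follows the second.*

(ii) *For all separable $f_1,\dots,f_m$ and all allowed directions, every confined orbit has finite length and converges to a point of $C\cap U$.*

(iii) *For all weighted energies $f_i(x)=\frac12\sum_jw_{ij}x_j^2$ with $w_{ij}>0$, every orbit converges to a point of $C$.*

(iv) *Either every member of $\Gamma$ is octagonal, or $m=2$ and every member of $\Gamma$ is bisubmodular.*

*Proof.* By Corollary 3.4, (iv) implies (ii) and (iii). A cycle is a confined orbit that does not converge, so (ii) implies (i). We now assume that (iv) fails and disprove both (i) and (iii).

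Let $\varphi$ and $\psi$ be the kernels of the first and second rules. Let $\Omega$ be the intersection of their open domains, and put $r=\psi''/\varphi''$. Choose $\xi',\xi''\in\Omega$, $\lambda>0$, and $\rho>1$ such that

$$r(\xi')<\lambda/\rho<\lambda\rho<r(\xi'').\tag{4.1}$$

Let $\Lambda$ be the segment between $\xi'$ and $\xi''$. Take the network given by Proposition 3.8 for this $\rho$.

*Step 1: The sets.* Give $X$ one coordinate for each link. Add one private coordinate for each coordinate of each cell that is not a port.

For a cell $Z=(D,z,a)$ and $u\in X$, define $\pi_Zu$ as follows. If $j$ is not a port, its $j$th entry is the corresponding private coordinate of $u$. If $j$ is a port in the link $e$, its $j$th entry is $u_e\operatorname{sign}a_j$ when the color of $Z$ is less than $m$, and $-u_e\operatorname{sign}a_j$ when the color is $m$. Put

$$K_i=\{u\in X:z+\pi_Zu\in D\text{ for every cell }Z=(D,z,a)\text{ of color }i\}.$$

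No coordinate is used twice within one color. Hence $K_i$ is a signed permutation of a product of sets $D-z$ and copies of $\mathbb R$. In particular, $0\in K_i\in\Gamma$.

Let $p$ be a vector supported on the links, and let $i<m$. By the product formula for normal cones, $p\in N_{K_i}(0)$ exactly when $p$ defines admissible prices for the cells of color $i$ and vanishes on the links without that color. For $i=m$, the same holds with $-p$ in place of $p$.

Let $a_i\in X$ list the nominal prices of color $i$, with zeros elsewhere. Then

$$a_i\in N_{K_i}(0)\quad(i<m),\qquad-a_m\in N_{K_m}(0).\tag{4.2}$$

*Step 2: Nearby translates intersect.* For $\epsilon>0$, consider the convex set

$$S=\{(u_m-u_i)_{i<m}:u_i\in K_i\text{ and }\|u_i\|\le\epsilon\text{ for }1\le i\le m\}.$$

It contains $0$, and we claim that $0\in\operatorname{int}S$. If not, a supporting hyperplane gives vectors $p_i\in N_{K_i}(0)$, not all zero, with $p_1+\dots+p_m=0$. At a private coordinate, at most one $p_i$ can be nonzero, so all of them vanish there. By Step 1, the $p_i$ define a nonzero balanced choice of prices. This is impossible, and the claim follows.

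If $x_1,\dots,x_m$ are sufficiently close to one another, then $(x_i-x_m)_{i<m}\in S$. Thus

$$\bigcap_i(x_i+K_i)\text{ contains a point within distance }\epsilon\text{ of }x_m.\tag{4.3}$$

*Step 3: A closed path in each coordinate.* Let $F(\xi,\eta)$ be $\varphi'(\xi)-\varphi'(\eta)$ if the first rule is backward, and $\varphi''(\eta)(\xi-\eta)$ if it is forward. Define $G$ in the same way from the second rule.

Fix a link $e$ and put $\alpha_i=a_{i,e}$ and $\alpha=\sum_{i<m}\alpha_i>0$. For $\xi\in\Lambda$ and small $t>0$, set $\xi_{m-1}=\xi$ and determine $\xi_{m-2},\dots,\xi_0$ successively by

$$F(\xi_{i-1},\xi_i)=t\alpha_i\qquad(1\le i<m).\tag{4.4}$$

These numbers lie in $\Omega$, depend continuously on $\xi$, and differ from $\xi$ by $O(t)$. Uniformly for $\xi\in\Lambda$,

$$\xi_0=\xi+\frac{t\alpha}{\varphi''(\xi)}+o(t),\qquad G(\xi,\xi_0)=-t\alpha\,r(\xi)+o(t).$$

Since $\alpha_m/\alpha\in[1/\rho,\rho]$, (4.1) gives $\alpha r(\xi')<\lambda\alpha_m<\alpha r(\xi'')$. For all small $t$, the intermediate value theorem therefore provides $\xi\in\Lambda$ with

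$$G(\xi_{m-1},\xi_0)=-t\lambda\alpha_m.\tag{4.5}$$

*Step 4: Statement (i) fails.* Use the same small $t$ for all links. For $0\le i<m$, let $x_i$ have the entry $\xi_i$ from Step 3 at each link, and the entry $\xi'$ at each private coordinate. Put $x_m=x_0$ and $C_i=x_i+K_i\in\Gamma$.

By (4.2), (4.4), (4.5), and Fact 2.1,
$$x_i=P_ix_{i-1}\qquad(1\le i\le m).$$
Also $x_0\ne x_{m-1}$, so this orbit is a cycle.

It remains to check (1.2). Fix $\epsilon$ such that the $2\epsilon$-neighborhood of $\Lambda^J$ lies in $U=\Omega^J$. For small $t$, (4.3) gives $C\cap U\ne\varnothing$.

*Last step: Statement (iii) fails.* Put $x_0=x_m=0$, put $x_i=x_{i-1}-ta_i$ for $1\le i<m$, and let $C_i=x_i+K_i$. Let $f_1,\dots,f_{m-1}$ be the energy. For $f_m$, weight each link by its ratio and each private coordinate by $1$. Then
$$\nabla f_m(x_{m-1})-\nabla f_m(x_m)=-ta_m.$$
By (4.2), these points form a cycle. By (4.3), the sets intersect when $t$ is small. ∎

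**Remark 4.2** (no mismatch is small enough). In the last step, $\rho>1$ can be arbitrary. Thus, if (iv) fails, a cycle exists in which all projections but one are orthogonal, and the remaining one uses diagonal weights as close to $1$ as desired. The dimension of the example depends on $\rho$.

**Remark 4.3** (scope). Theorem 4.1 classifies classes of constraints. An individual problem outside the two families may still behave well.

Closure under sign changes cannot be dropped. If $C_i-\mathbb R^J_+\subset C_i$ for every $i$, then no step increases a coordinate. Every orbit then becomes feasible once each set has been visited.

For bisubmodular pairs with general kernels, confinement remains a hypothesis. It is automatic in the situations of Corollary 3.4(ii)–(iii). Whether the analogue of Theorem 3.2 holds for such pairs is not decided here.

## 5. Applications

We continue to assume (1.2).

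### 5.1. Sequential algorithms

**Application 5.1** (one entropy per constraint). Suppose that the $C_i$ are described by bounds and by inequalities $\pm x_j\pm x_l\le\beta$, and that they have a strictly positive common point. Assign to each set the negative entropy, the Burg entropy, or $-\sum_j\sqrt{x_j}$, with arbitrary positive coordinate weights. By Theorem 3.2, the method (1.3) converges to a solution, with finite length, from every strictly positive starting point. No relaxation or dominating distance is needed.

**Application 5.2** (freely varying diagonal metrics). Suppose that each projection is orthogonal for a new diagonal metric with weights in $[1,\kappa]$. The weights may depend on the whole past. By Proposition 3.1, the iterates converge to a solution when the sets are octagonal and each is selected infinitely often. By Theorem 3.3, they converge linearly when one alternates between two bisubmodular sets. The variation of the metrics need not be summable.

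**Application 5.3** (matrix balancing). The nonnegative matrices with prescribed row sums form a product of simplices, which is bisubmodular. The same is true for column sums. Hence rows and columns may be adjusted alternately with different separable distances. No cycle occurs, and every confined orbit converges linearly to a matrix with both prescribed marginals. The same conclusion holds for the intersection of two base polytopes.

**Application 5.4** (constraints that force cycles). Let $D$ be a nonempty closed convex set that is neither octagonal nor bisubmodular, such as a disc or the line in [3, Remark 4.3]. In the smallest class containing $D$, any two mismatched rules cycle on some consistent pair of sets. This also holds for the class generated by the line $x_1=x_2=x_3$ together with the plane $x_1+x_2+x_3=0$. Yet each of these two sets alone generates a class on which no consistent pair has a cycle.

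### 5.2. Parallel algorithms

**Application 5.5** (averaging projections for different distances). Assume the hypotheses of Theorem 3.2, with the $P_i$ all backward or all forward. Let $\lambda_i>0$ and $\sum_i\lambda_i=1$. For every $x_0\in U$, the sequence

$$x_{n+1}=\sum_i\lambda_iP_ix_n$$

has finite length and converges to a point of $C\cap U$.

*Proof.* We use Pierra's product space [18]. The set $C_1\times\dots\times C_m$ and the diagonal of $X^m$ are octagonal. For the function $\sum_if_i(x_i)$, the projection onto the first set is $(P_ix_i)_i$.

Choose a separable $h$ with $\operatorname{int}\operatorname{dom}h=U$ whose kernels are affine reparametrizations of the energy, the negative entropy, or the Fermi–Dirac entropy. These kernels satisfy (3.2) and allow forward Bregman projections [3, Example 2.7]. For $\sum_i\lambda_ih(x_i)$, the forward projection onto the diagonal is the weighted arithmetic mean [3, Example 3.16]. The assertion now follows from Theorem 3.2 in $X^m$. ∎

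For octagonal constraints, Applications 5.7 and 5.9 of [3] therefore extend to different distances under the hypotheses of Theorem 3.2. The averaging step keeps its closed form, which the general multidistance setting of [3, Remark 3.17] does not provide.
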